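\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\nalg}[1]{$\|$\textsf{#1}$\|$}

\title{Error Feedback beyond $(L_0,L_1)$-Smoothness:\\
Client-Adaptive Momentum and the Limits of Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the number of clients $n$ affects the cost of compressed distributed nonconvex optimization when each local loss satisfies $\|\nabla^2 f_i\|\le \ell(\|\nabla f_i\|)$ for an arbitrary nondecreasing profile $\ell$. Existing guarantees for error feedback stop at affine $\ell$. We prove upper bounds, and lower bounds against all randomized algorithms, of the form
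\[
\frac{\Lambda_1\Delta}{\alpha\epsilon^2}+\frac{\Lambda_2\Delta\sigma^2}{n\epsilon^4},
\]
where $\Lambda_1\ge\Lambda_2$ are two explicit curvature constants that depend on $\ell$ and on $n$. For $\ell(s)=L_0+L_1s^\rho$, the bounds reveal four thresholds. With exact gradients, the cost stays bounded in $n$ if and only if $\rho\le1$. With noise, linear speedup at high accuracy is possible if and only if $\rho\le4/3$, and additional clients become harmful when $\rho>3/2$. At $\rho=2$ the cost is exponential in $n$, and for $\rho>2$ it is infinite once $n$ is large. The upper bound is attained by a normalized error feedback method in which each client sets its momentum from its own gradient norm. Treating clients separately is necessary: at $\rho=4/3$ our method has linear speedup, whereas no method that sees only the averaged stochastic gradient has any speedup.
\end{abstract}

\section{Introduction}

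Distributed training rests on the expectation that more machines reduce the training time. For smooth objectives, theory supports this expectation. With $n$ clients, the effect of gradient noise falls by a factor of $n$, and the remaining cost does not grow. The same is true with compressed messages, provided that error feedback is used \citep{richtarik21,fatkhullin23}.

The losses met in deep learning are not uniformly smooth, since their curvature tends to increase with the gradient norm \citep{zhang20}. This is modeled by the condition $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ \citep{li23}. The affine profile $\ell(s)=L_0+L_1s$ gives $(L_0,L_1)$-smoothness and describes exponential growth. Many elementary losses are steeper: for $x^{-2}$, $x^{-1}$ and $-\log x$, the curvature is proportional to the slope raised to the power $\rho=4/3$, $3/2$ and $2$, respectively. On one machine this makes little difference. For $\ell(s)=L_0+L_1s^\rho$ with any $\rho\le2$, gradient descent with a suitable stepsize needs $\cO(L_0\Delta/\epsilon^2+L_1\Delta/\epsilon^{2-\rho})$ iterations, where $\Delta$ is the initial gap \citep{tyurin25a}.

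\citet{khirirat24} brought generalized smoothness to error feedback. They assume that each local loss is $(L_0,L_1)$-smooth and bounded below, and they put no bound on the dissimilarity of the local gradients. Their normalized methods retain the classical rates, including the speedup in $n$. The proof depends on one inequality (their Lemma~2): the curvature of a client is at most an \emph{affine} function of its loss. An affine bound survives averaging, so it does not matter how the total loss is divided among the clients.

For steeper profiles the division does matter. A descent method controls only the average loss, and a few clients may come to carry all of it. This leads to the question studied here: \emph{how fast may curvature grow before distributed training stops scaling, and which algorithms reach that limit?}

\subsection{Contributions}

\paragraph{$\bullet$ Error feedback for every curvature profile.}
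We introduce \nalg{EF21-CAM}, a normalized error feedback method with client-adaptive momentum. Its complexity is governed by a constant $\Lambda_1$ in the communication term and by a constant $\Lambda_2$ in the noise term. The second can be $n$ times smaller than the first (Theorem~\ref{thm:upper}).

\paragraph{$\bullet$ Matching lower bounds.}
The same two constants bound the cost of every randomized algorithm from below, even with local steps and arbitrary encodings (Theorem~\ref{thm:lower}). At high accuracy this remains true when all clients are identical near the starting point (Proposition~\ref{prop:start}).

\paragraph{$\bullet$ Suboptimality of gradient averaging.}
Every method that uses only the average of the stochastic gradients pays $\Lambda_1$ in the noise term (Theorem~\ref{thm:avg}). This covers data-parallel \textsf{SGD} with any server-side momentum, clipping or preconditioning.

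\paragraph{$\bullet$ The limits of scaling.}
We characterize the profiles for which the cost is bounded in $n$, and those that allow linear speedup (Section~\ref{sec:scaling}). Table~\ref{tab} lists the outcome for power laws. Among these, $(L_0,L_1)$-smoothness is the weakest assumption under which the guarantees of \citet{khirirat24} can keep their dependence on $n$.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\bf Growth & \bf Coefficient of $\frac{1}{\alpha\epsilon^2}$ & \multicolumn{2}{c}{\bf Coefficient of $\frac{\sigma^2}{\epsilon^4}$}\\
 & all methods & all methods & averaging methods\\ \hline
$0\le\rho\le1$ & $1$ & $1/n$ & $1/n$\\
$1<\rho\le4/3$ & $n^{\kappa-1}$ & $1/n$ & $n^{\kappa-2}$\\
$4/3<\rho<2$ & $n^{\kappa-1}$ & $n^{\kappa-3}$ & $n^{\kappa-2}$\\
$\rho=2$ & $e^{\Theta(n)}$ & $e^{\Theta(n)}$ & $e^{\Theta(n)}$\\
$\rho>2$ & $\infty$ & $\infty$ & $\infty$\\ \hline
\end{tabular}
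\caption{Order of the optimal round complexity for large $n$, with $\ell(s)=L_0+L_1s^\rho$ and $\kappa=\rho/(2-\rho)$. The second column refers to exact gradients. The last two refer to $\sigma>0$ and $\epsilon\to0$.}
\label{tab}
\end{table}

\section{Related Works}

\paragraph{Error feedback.}
Error feedback originates with \citet{seide14}. We use the \textsf{EF21} mechanism of \citet{richtarik21}, which \citet{fatkhullin23} combined with momentum. For clients with different but fixed smoothness constants, \citet{richtarik24} obtained a rate that depends on their arithmetic mean. The closest work to ours is \citet{khirirat24}, which analyzes the normalized methods \nalg{EF21} and \nalg{EF21-SGDM} for affine $\ell$. \citet{sadiev25} study other momentum rules under standard smoothness. In these methods all clients share one momentum parameter.

\paragraph{Generalized smoothness.}
The condition of \citet{zhang20} was extended to differentiable functions by \citet{chen23} and to general profiles by \citet{li23}. \citet{tyurin25a} gives single-node rates for general $\ell$. The class of $(L_0,L_1)$-smooth functions is not closed under addition \citep{alimisis25}. Sums of such functions have been studied in decentralized optimization \citep{luo25} and in convex and nonconvex finite-sum optimization \citep{rudomanov26,liang26}. Those works concern affine profiles, for which our curvature constants do not grow with $n$. We know of no earlier result that determines the dependence on $n$ for superlinear profiles.

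\paragraph{Lower bounds.}
Our hard instances use several known devices: the chain function and soft projection of \citet{carmon20}, the Bernoulli oracle of \citet{arjevani23}, and the splitting of a chain between clients due to \citet{arjevani15}. \citet{huang22} and \citet{he23} used split chains to prove lower bounds for compression under standard smoothness. Our Gaussian argument is related in spirit to the weak hiding of \citet{peng26}. The new ingredient is an embedding that lets a few $\ell$-smooth clients carry a chain of very high curvature. \citet{tyurin25b} identifies a different obstacle to scaling, the cost of server-to-client messages. Those messages are free in our model.

\section{Preliminaries}

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $[x,y]$ for a segment, and $g^{\inf}$ for the infimum of a function $g$. The constants hidden in $\cO$, $\Omega$ and $\asymp$ are absolute unless stated otherwise.

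\paragraph{Problem formulation.}
Client $i$ holds a loss $f_i:\R^d\to\R$. Given $x^0$, the goal is to find an $\epsilon$-stationary point of the average, that is, a point $x$ with
\[
\norm{\nabla f(x)}\le\epsilon,\qquad f:=\frac1n\sum_{i=1}^nf_i .
\]

\paragraph{Assumptions.}
A \emph{profile} is a continuous nondecreasing function $\ell:[0,\infty)\to(0,\infty)$.

\begin{assumption}[Initial gaps]\label{as:gap}
For some $0<\Delta\le H$,
\[
f(x^0)-f^{\inf}\le\Delta,\qquad \frac1n\sum_{i=1}^n\big(f_i(x^0)-f_i^{\inf}\big)\le H .
\]
\end{assumption}

In the notation of \citet{khirirat24}, one may take $H=\Delta+\delta^{\inf}$.

\begin{assumption}[$\ell$-smoothness]\label{as:smooth}
Each $f_i$ is continuously differentiable, and for all $x,y$,
\[
\norm{\nabla f_i(x)-\nabla f_i(y)}\le\ell\Big(\max_{z\in[x,y]}\norm{\nabla f_i(z)}\Big)\norm{x-y}.
\]
\end{assumption}

For affine $\ell$ this is Assumption~3 of \citet{khirirat24}. It holds whenever $\nabla f_i$ is locally Lipschitz and $\|\nabla^2f_i\|\le\ell(\|\nabla f_i\|)$ almost everywhere. To see this, integrate along almost every translate of $[x,y]$ and pass to the limit.

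\begin{assumption}[Contractive compressors]\label{as:comp}
For some $\alpha\in(0,1]$, every compressor satisfies $\E\norm{\cC(v)-v}^2\le(1-\alpha)\norm{v}^2$ for all $v$. Compressors use fresh randomness in each round, which may be shared among clients.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
For all $x$ and $i$, we have $\E\nabla f_i(x;\xi)=\nabla f_i(x)$ and $\E\norm{\nabla f_i(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$. All samples are independent.
\end{assumption}

\paragraph{Algorithms.}
In one \emph{round}, each client may evaluate one stochastic gradient at a point of its choice, and may send one vector of its choice through its compressor. The server then sends arbitrary information to the clients. After the last round the server outputs a point. All choices may be randomized and may depend on $\ell,\Delta,H,\alpha,\sigma$. We denote by $\cK(\epsilon)$ the least number of rounds with which, in every dimension, some algorithm returns an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions~\ref{as:gap}--\ref{as:var}.

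\paragraph{Two curvature constants.}
Define
\[
\psi(s):=\int_0^s\frac{u\,du}{\ell(u)},\qquad G(h):=\sup\{s:\psi(s)\le h\},\qquad \Phi(h):=\ell(G(h)),
\]
with $\Phi(h)=\infty$ if $G(h)=\infty$. By Lemma~\ref{lem:basic}, a client whose loss exceeds its infimum by $h$ has gradient norm at most $G(h)$ and curvature at most $\Phi(h)$. Our results are stated in terms of
\begin{equation}\label{eq:Lambda}
\Lambda_1(h):=\sup_{1\le t\le n}\frac{\Phi(th)}{t},\qquad
\Lambda_2(h):=\sup_{1\le t\le n}\frac{\Phi(th)}{t^2}.
\end{equation}
They satisfy $\Phi(h)\le\Lambda_2(h)\le\Lambda_1(h)\le n\Lambda_2(h)$.

To interpret \eqref{eq:Lambda}, suppose that $n/t$ clients have loss $tH$ each and that the others are flat. The curvature of $f$ can then be $\Phi(tH)/t$, which explains $\Lambda_1$. A gradient of size $\epsilon$ in $f$ appears with size $t\epsilon$ at these clients. Together they can detect it in $\sigma^2/(nt\epsilon^2)$ rounds, which is $t$ times fewer than usual. This explains $\Lambda_2$.

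\section{Normalized Error Feedback with Client-Adaptive Momentum (\nalg{EF21-CAM})}

A momentum buffer with parameter $\eta$ averages over about $1/\eta$ steps. A client with high curvature needs a short window, because its gradient changes quickly. Imposing that window on all clients leaves too much noise in the average. Algorithm~\ref{alg} therefore lets each client choose $\eta_i$ in proportion to $\psi(\|\nabla f_i\|)$, the amount of loss that its gradient certifies. Since the total loss is bounded, only a few clients can ask for short windows at the same time.

The parameters $\eta_i$ are frozen during epochs of $J$ steps, and the buffers are reset between epochs. As a result, the weight of every sample is fixed before the sample is drawn. Each vector is sent by repeated compression, as in \citet{huang22}. We write $\widehat\nabla_bf_i(x)$ for the mean of $b$ fresh stochastic gradients.

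\begin{algorithm}[h]
\caption{\nalg{EF21-CAM}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, stepsize $\gamma$, positive integers $N,J,B,R,R_0$; set $g_i=0$ for all $i$
\FOR{$k=0,\dots,N-1$}
\FOR{each client $i$ in parallel}
\IF{$J$ divides $k$}
\STATE Draw a probe $p_i=\widehat\nabla_{JB}f_i(x^k)$
\STATE Set $\hat t_i=\max\{1,\psi(\norm{p_i})/(2H)\}$ and $\eta_i=\min\{1,\hat t_i/J\}$
\STATE Reset $v_i^k=\widehat\nabla_{JB}f_i(x^k)$
\ELSE
\STATE Update $v_i^k=(1-\eta_i)v_i^{k-1}+\eta_i\widehat\nabla_Bf_i(x^k)$
\ENDIF
\STATE Repeat $R$ times ($R+R_0$ times if $k=0$): send $c_i=\cC(v_i^k-g_i)$ and set $g_i\leftarrow g_i+c_i$
\ENDFOR
\STATE Server forms $g^k=\frac1n\sum_ig_i$ and sets $x^{k+1}=x^k-\gamma g^k/\|g^k\|$, where $0/0=0$
\ENDFOR
\STATE \textbf{Output:} a uniformly random point among $x^0,\dots,x^{N-1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of \nalg{EF21-CAM}]\label{thm:upper}
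Let Assumptions~\ref{as:gap}--\ref{as:var} hold, with $\Lambda_1(2H)<\infty$ and $\epsilon^2\le\Phi(H)\Delta$. Suppose that
\begin{equation}\label{eq:regime}
\min\{\sigma,\sqrt n\,\epsilon\}\le G(2H).
\end{equation}
With the parameters given in Appendix~\ref{app:upper}, Algorithm~\ref{alg} returns an $\epsilon$-stationary point with probability at least $2/3$ after
\begin{equation}\label{eq:upper}
\cO\left(\iota\,\frac{\Lambda_1(2H)\Delta}{\alpha\epsilon^2}+\frac{\Lambda_2(2H)\Delta\sigma^2}{n\epsilon^4}+\frac1\alpha\log\frac H\Delta\right)
\end{equation}
rounds. Here $\iota=1$ if $\sigma=0$ or $\alpha=1$, and $\iota=\log(2n)$ otherwise. With $J=1$, condition \eqref{eq:regime} is not needed, and \eqref{eq:upper} holds with $\Lambda_1$ in place of $\Lambda_2$.
\end{theorem}

Every sample and every message is counted in \eqref{eq:upper}. The last term is the cost of sending the first gradients. Condition \eqref{eq:regime} holds at every accuracy if the noise is below the natural gradient scale $G(2H)$. For larger noise, it holds once $\epsilon\le G(2H)/\sqrt n$.

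\paragraph{Comparison with \nalg{EF21} under $(L_0,L_1)$-smoothness.}
For affine $\ell$ we have $\Lambda_1\asymp\Lambda_2\asymp L_0+L_1^2H$. The first term of \eqref{eq:upper} is then the complexity of \nalg{EF21} with its best stepsize. The two constants separate only for steeper profiles.

\section{Lower Bounds}

\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
There is an absolute constant $c>0$ such that, for every profile $\ell$, every $n\ge2$ and every $\epsilon$ with $\epsilon^2\le c\,\Phi(H/13)\Delta$,
\[
\cK(\epsilon)\ge c\left(\frac{\Lambda_1(H/13)\Delta}{\alpha\epsilon^2}+\frac{\Lambda_2(H/13)\Delta\sigma^2}{n\epsilon^4}\right).
\]
In particular, $\cK(\epsilon)=\infty$ if $\Lambda_1(H/13)=\infty$.
\end{theorem}

Apart from $\iota$ and the start-up term, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ only by constant factors, one of which multiplies $H$. That factor can be moved outside whenever $\Phi(2h)=\cO(\Phi(h))$, as is the case for every power law with $\rho<2$.

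In the hard instance, two small groups of clients have large and opposite slopes along one coordinate. These slopes cancel in $f$. They still entitle each of those clients to high curvature in all other coordinates, and we place a chain function there.

Next, we show that $\Lambda_2$ cannot be reached by the usual form of data parallelism. Call an algorithm an \emph{averaging method} if in each round it chooses one point $x$ and observes only $\frac1n\sum_i\nabla f_i(x;\xi_i)$, without compression. It may process these observations in any way.

\begin{theorem}[Lower bound for averaging methods]\label{thm:avg}
There is an absolute constant $c>0$ such that, for every profile $\ell$, every $n\ge2$, every $\sigma>0$ and every $\epsilon$ with $n\epsilon^2\le c\,\ell(0)\Delta$, an averaging method that succeeds with probability at least $2/3$ on all instances needs at least
\[
c\,\frac{\Lambda_1(H/13)\Delta\sigma^2}{n\epsilon^4}
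\]
rounds.
\end{theorem}

Algorithm~\ref{alg} with $J=1$ and no compression is an averaging method, so this bound is also attained. With the identity compressor, \nalg{EF21-SGDM} is an averaging method as well. Hence Theorem~\ref{thm:avg} applies to it for all stepsize and momentum schedules.

In the instances above, a few clients start with much larger losses than the others. The growth with $n$ does not depend on this, because the imbalance can be created by the descent itself.

\begin{proposition}[Identical clients at initialization]\label{prop:start}
Suppose that $\Lambda_1(H/26)<\infty$. For all sufficiently small $\epsilon$, Theorems~\ref{thm:lower} and~\ref{thm:avg} hold, with $H/26$ in place of $H/13$ and a smaller absolute constant, for instances in which all $f_i$ coincide near $x^0$ and $\max_i(f_i(x^0)-f_i^{\inf})\le H$.
\end{proposition}

\section{The Limits of Scaling}\label{sec:scaling}

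\begin{corollary}[Power laws]\label{cor:power}
Let $\ell(s)=L_0+L_1s^\rho$ with $L_0,L_1>0$, and let $n\ge2$.
\begin{enumerate}
\item Let $0\le\rho<2$, $\kappa=\rho/(2-\rho)$ and $M=L_1^{1+\kappa}H^\kappa$. Under the hypotheses of Theorems~\ref{thm:upper} and~\ref{thm:lower}, up to $\iota$, the start-up term and constants depending on $\rho$,
\[
\cK(\epsilon)\asymp\frac{\big(L_0+Mn^{\max\{\kappa-1,0\}}\big)\Delta}{\alpha\epsilon^2}+\frac{\big(L_0+Mn^{\max\{\kappa-2,0\}}\big)\Delta\sigma^2}{n\epsilon^4}.
\]
\item If $\rho=2$ and $\epsilon$ is as in Theorem~\ref{thm:lower}, then $\log\cK(\epsilon)=\Theta(nL_1H)$ as $n\to\infty$.
\item If $\rho>2$, then $\psi(\infty)<\infty$. For $\epsilon$ as in Theorem~\ref{thm:lower}, $\cK(\epsilon)$ is finite when $n<\psi(\infty)/(2H)$ and infinite when $n\ge13\psi(\infty)/H$.
\end{enumerate}
\end{corollary}

The values $\kappa=1,2,3$ correspond to $\rho=1,4/3,3/2$. For general profiles, we say that $\ell$ is \emph{scalable} if $\sup_n\cK(\epsilon)<\infty$ for $\sigma=0$ and all small $\epsilon$. We say that $\ell$ \emph{allows linear speedup} if $\limsup_{\epsilon\to0}\epsilon^4\cK(\epsilon)=\cO(1/n)$ for $\sigma>0$, with all other parameters fixed.

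\begin{corollary}[Characterization]\label{cor:char}
A profile is scalable if and only if $\Phi(h)=\cO(h)$ as $h\to\infty$. This holds if $\ell(s)=\cO(s)$ and fails if $\ell(s)/s\to\infty$.

A profile allows linear speedup if and only if $\Phi(h)=\cO(h^2)$. This holds if $\ell(s)=\cO(s^{4/3})$ and fails if $\ell(s)/s^{4/3}\to\infty$. Averaging methods achieve linear speedup if and only if $\Phi(h)=\cO(h)$.
\end{corollary}

\section{Conclusion and Future Works}

When only the average loss is controlled, a few clients can accumulate most of the curvature. This has no effect on the worst-case complexity under $(L_0,L_1)$-smoothness. For steeper profiles it raises the cost by the amounts recorded in $\Lambda_1$ and $\Lambda_2$. Gradient averaging pays the larger constant in both terms, while client-adaptive momentum pays it only in the communication term.

Three questions remain. First, if both $\sigma$ and $\sqrt n\,\epsilon$ exceed $G(2H)$, a client may be unable to estimate its own gradient norm in time, and our bounds only place the noise coefficient between $\Lambda_2$ and $\Lambda_1$. Second, we have not determined whether the factor $\iota$ is needed. Third, Algorithm~\ref{alg} uses the problem parameters, and a version that learns them would be of practical interest.

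\appendix

\section{Lemmas}

Monotonicity of $\ell$ gives, for $s\ge0$ and $b\ge1$,
\begin{equation}\label{eq:psi}
s^2\le2\ell(s)\psi(s),\qquad \psi(bs)=b^2\int_0^s\frac{u\,du}{\ell(bu)}\le b^2\psi(s).
\end{equation}
The first lemma is an integral form of the gradient bounds in \citet{li23} and \citet{tyurin25a}.

\begin{lemma}\label{lem:basic}
Let $g$ be $\ell$-smooth and bounded below. Along a curve parametrized by arc length $r$, put $s=\norm{\nabla g}$. Then, for almost all $r$,
\begin{equation}\label{eq:curve}
\norm{\tfrac{d}{dr}\nabla g}\le\ell(s),\qquad \big|\tfrac{d}{dr}\psi(s)\big|\le s .
\end{equation}
Moreover, $\psi(\norm{\nabla g(x)})\le g(x)-g^{\inf}$ for all $x$.
\end{lemma}
\begin{proof}
The gradient is locally Lipschitz, and the first inequality follows by shrinking the segment in Assumption~\ref{as:smooth}. The second follows from $\psi'(s)=s/\ell(s)$.

If $\nabla g(x)\ne0$, follow the maximal solution of $\dot x=-\nabla g/\norm{\nabla g}$ from $x$. Along it $dg/dr=-s$, so $g-\psi(s)$ is nonincreasing. If the curve has finite length, it converges to a critical point. Otherwise $\int_0^\infty s\,dr\le g(x)-g^{\inf}<\infty$. In both cases $\liminf s=0$, and hence $g(x)-\psi(\norm{\nabla g(x)})\ge g^{\inf}$.
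\end{proof}

In the rest of this appendix and in Appendix~\ref{app:upper}, we write $\Lambda_q=\Lambda_q(2H)<\infty$ and $G_0=G(2H)$, so that $\psi(G_0)=2H$. Define a sublevel set and the \emph{load} of client $i$ by
\[
X:=\{x:f(x)\le f(x^0)+\Delta\},\qquad t_i(x):=\max\Big\{1,\frac{\psi(\norm{\nabla f_i(x)})}{2H}\Big\}.
\]

\begin{lemma}\label{lem:load}
Under Assumptions~\ref{as:gap} and~\ref{as:smooth}, the following statements hold.
\begin{enumerate}
\item[(a)] On $X$, we have $t_i\le n$, $\frac1n\sum_it_i\le2$, $\ell(\norm{\nabla f_i})\le\min\{t_i\Lambda_1,t_i^2\Lambda_2\}$ and $\frac1n\sum_i\norm{\nabla f_i}\le4\sqrt{\Lambda_1H}$.
\item[(b)] If $[x,y]\subseteq X$, then $\frac1n\sum_i\norm{\nabla f_i(x)-\nabla f_i(y)}\le2\Lambda_1\norm{x-y}$.
\item[(c)] On a path in $X$ that starts at $z$ and has length at most $G_0/(4\sqrt n\Lambda_2)$, we have $t_i\le2t_i(z)$.
\end{enumerate}
\end{lemma}
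\begin{proof}
(a) By Lemma~\ref{lem:basic}, $\frac1n\sum_i\psi(\norm{\nabla f_i})\le H+\Delta\le2H$ on $X$. This gives the first two claims. The third follows from $\ell(\norm{\nabla f_i})\le\Phi(2Ht_i)$ and \eqref{eq:Lambda}. By \eqref{eq:psi}, $\norm{\nabla f_i}^2\le4t_i^2\Lambda_1H$, which gives the fourth.

(b) Integrate \eqref{eq:curve} and use $\frac1n\sum_i\ell(\norm{\nabla f_i})\le2\Lambda_1$.

(c) By \eqref{eq:psi} and (a), $\norm{\nabla f_i}^2\le4t_i^3\Lambda_2H$ and $G_0^2\le4\Lambda_2H$. By \eqref{eq:curve}, $|dt_i/dr|\le\norm{\nabla f_i}/(2H)$. Therefore
\[
\Big|\frac{d}{dr}t_i^{-1/2}\Big|\le\frac12\sqrt{\frac{\Lambda_2}{H}}\le\frac{\Lambda_2}{G_0}.
\]
Along the path, $t_i^{-1/2}$ changes by at most $1/(4\sqrt n)\le t_i(z)^{-1/2}/4$. Thus $t_i\le\frac{16}{9}t_i(z)$.
\end{proof}

The next lemma shows that a second moment bound is enough to estimate a load from both sides.

\begin{lemma}\label{lem:probe}
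Fix $z$, and let $p$ be a random vector with $\E\norm{p-\nabla f_i(z)}^2\le G_0^2$. Put $t=t_i(z)$ and $\hat t=\max\{1,\psi(\norm p)/(2H)\}$. Then $\E[\hat t]\le4t$ and $\E[1/\hat t]\le8/t$.
\end{lemma}
\begin{proof}
Let $s=\norm{\nabla f_i(z)}$ and $\delta=\norm{p-\nabla f_i(z)}$. We have $\norm p\le(1+\delta/G_0)\max\{s,G_0\}$ and $\psi(\max\{s,G_0\})=2Ht$. By \eqref{eq:psi}, $\hat t\le(1+\delta/G_0)^2t$, and the first claim follows.

The second claim is trivial if $t=1$. Otherwise $s>G_0$, and \eqref{eq:psi} gives $t\le s^2/G_0^2$. If $\delta\le s/2$, then $\hat t\ge t/4$ by \eqref{eq:psi}. The opposite event has probability at most $4G_0^2/s^2\le4/t$, and on it we use $\hat t\ge1$.
\end{proof}

\section{Convergence Proof for \nalg{EF21-CAM} (Theorem~\ref{thm:upper})}\label{app:upper}

Take $J=\lfloor\Lambda_1/\Lambda_2\rfloor$ if $\sqrt n\,\epsilon\le G_0$, and $J=1$ otherwise. The proof also applies to $J=1$ in all cases. Put $\omega=\sqrt n$ if $\sigma>0$ and $\omega=1$ if $\sigma=0$. Set
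\[
\nu=2^{-15}\epsilon,\qquad\gamma=\frac{\nu}{\Lambda_1},\qquad N=\Big\lceil\frac{12\Delta}{\gamma\epsilon}\Big\rceil,\qquad B=\max\Big\{1,\Big\lceil\frac{\sigma^2}{Jn\nu^2}\Big\rceil\Big\}.
\]
Let $R$ and $R_0$ be the least positive integers with
\[
(1-\alpha)^{R/2}\le\frac1{2\omega},\qquad(1-\alpha)^{R_0/2}\le\frac{\nu}{\sqrt{\Lambda_1H}}.
\]
Since $\epsilon^2\le\Lambda_2\Delta$, we have $N\gamma\le13\Delta/\epsilon$ and $J\le N$.

Let $A_k$ be the event that the polygonal path through $x^0,\dots,x^k$ lies in $X$. These events decrease with $k$, and $A_k$ is determined before step $k$ begins.

\subsection{Auxiliary Lemmas}

\begin{lemma}[Momentum error]\label{lem:mom}
Let $v^k=\frac1n\sum_iv_i^k$. For every $k$,
\[
\E\big[\one_{A_k}\|v^k-\nabla f(x^k)\|\big]\le67\nu,\qquad
\E\Big[\one_{A_k}\frac1n\sum_i\|v_i^k-\nabla f_i(x^k)\|\Big]\le67\omega\nu .
\]
\end{lemma}
\begin{proof}
If $J=1$, then $v_i^k$ is a fresh estimate with variance at most $n\nu^2$, and both claims follow from independence. Now let $J>1$, so that $\sqrt n\,\epsilon\le G_0$.

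Let $k_0$ be the first step of the epoch that contains $k$, and write $t_i=t_i(x^{k_0})$. Condition on the history before step $k_0$. We may assume that $A_{k_0}$ holds. Each probe has variance at most $\sigma^2/(JB)\le n\nu^2\le G_0^2$, so Lemma~\ref{lem:probe} applies.

Let $\xi_i^j$ be the error of the batch that enters $v_i^j$. As in \citet{cutkosky20}, we unroll the recursion and write $v_i^k-\nabla f_i(x^k)=b_i+w_i$, where
\begin{align*}
b_i&=\sum_{j=k_0+1}^k(1-\eta_i)^{k-j+1}\big(\nabla f_i(x^{j-1})-\nabla f_i(x^j)\big),\\
w_i&=(1-\eta_i)^{k-k_0}\xi_i^{k_0}+\eta_i\sum_{j=k_0+1}^k(1-\eta_i)^{k-j}\xi_i^j .
\end{align*}

\emph{Drift.} The path within an epoch has length at most $J\gamma\le\nu/\Lambda_2\le G_0/(4\sqrt n\Lambda_2)$. On $A_k$, Lemma~\ref{lem:load}(a,c) and \eqref{eq:curve} bound each gradient difference in $b_i$ by $4t_i^2\Lambda_2\gamma$. Since $(1-\eta_i)/\eta_i\le J/\hat t_i$, we obtain $\one_{A_k}\norm{b_i}\le4\nu t_i^2/\hat t_i$. Lemma~\ref{lem:probe} then gives
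\[
\frac1n\sum_i\E\big[\one_{A_k}\norm{b_i}\big]\le\frac{32\nu}{n}\sum_it_i\le64\nu .
\]

\emph{Noise.} Condition on the probes as well. The coefficients in $w_i$ are now fixed. The errors $\xi_i^j$ are martingale differences in $j$ and are conditionally independent across $i$, so they are pairwise orthogonal. Hence the $w_i$ are orthogonal, and the conditional second moment of $w_i$ is at most
\[
\frac{\sigma^2}{JB}+\frac{\eta_i\sigma^2}{B}\le n\nu^2(1+\hat t_i).
\]
Averaging over the probes gives $\frac1n\sum_i\E\norm{w_i}^2\le9n\nu^2$. It follows that $\E\|\frac1n\sum_iw_i\|\le3\nu$ and $\frac1n\sum_i\E\norm{w_i}\le3\omega\nu$, where we use $w_i=0$ if $\sigma=0$. Adding the drift and the noise proves both claims.
\end{proof}

\begin{lemma}[Compression error]\label{lem:comp}
Let $g_i^k$ be the value of $g_i$ at the end of step $k$. Then
\[
r_k:=\E\Big[\one_{A_k}\frac1n\sum_i\|v_i^k-g_i^k\|\Big]\le136\nu .
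\]
\end{lemma}
\begin{proof}
Each transmission multiplies the expected squared residual by at most $1-\alpha$. By Lemmas~\ref{lem:load}(a) and~\ref{lem:mom},
\[
r_0\le\frac1{2\omega}\cdot\frac{\nu}{\sqrt{\Lambda_1H}}\big(4\sqrt{\Lambda_1H}+67\omega\nu\big)\le36\nu .
\]
For $k\ge1$, Lemmas~\ref{lem:load}(b) and~\ref{lem:mom} give
\[
\E\Big[\one_{A_k}\frac1n\sum_i\|v_i^k-v_i^{k-1}\|\Big]\le134\omega\nu+2\Lambda_1\gamma\le136\omega\nu .
\]
Thus $r_k\le(r_{k-1}+136\omega\nu)/(2\omega)$, and the claim follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $e_k=\|g^k-\nabla f(x^k)\|$ and $u^k=g^k/\|g^k\|$. Then $\langle\nabla f(x^k),u^k\rangle\ge\|\nabla f(x^k)\|-2e_k$. If $0\le r\le\gamma$ and $[x^k,x^k-ru^k]\subseteq X$, Lemma~\ref{lem:load}(b) yields
\begin{equation}\label{eq:descent}
f(x^k-ru^k)\le f(x^k)-r\|\nabla f(x^k)\|+2\gamma e_k+\Lambda_1\gamma^2 .
\end{equation}
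Define $Z=\sum_{k<N}(2\gamma\one_{A_k}e_k+\Lambda_1\gamma^2)$. By Lemmas~\ref{lem:mom} and~\ref{lem:comp}, $\E[\one_{A_k}e_k]\le203\nu$. Therefore
\[
\E Z\le407N\gamma\nu\le407\cdot13\cdot2^{-15}\Delta\le\Delta/6,
\]
and $Z<\Delta$ with probability at least $5/6$.

Assume that $Z<\Delta$. If the path left $X$, we could sum \eqref{eq:descent} up to its first exit point, where $f=f(x^0)+\Delta$, and obtain $\Delta\le Z$. So the path stays in $X$. Summing \eqref{eq:descent} over all steps gives
\[
\frac1N\sum_{k<N}\|\nabla f(x^k)\|\le\frac{2\Delta}{N\gamma}\le\frac\epsilon6 .
\]
By Markov's inequality, the output is then $\epsilon$-stationary with probability at least $5/6$. The overall success probability is at least $25/36>2/3$.

Each client draws at most $3B(N+J)\le6BN$ samples and sends $NR+R_0$ messages. We have
\[
N=\cO\Big(\frac{\Lambda_1\Delta}{\epsilon^2}\Big),\quad R=\cO\Big(\frac\iota\alpha\Big),\quad R_0=\cO\Big(\frac{N+\log(H/\Delta)}{\alpha}\Big),\quad BN=\cO\Big(N+\frac{\Lambda_1\Delta\sigma^2}{Jn\epsilon^4}\Big).
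\]
This proves the claim for $J=1$. If $\sqrt n\,\epsilon\le G_0$, then $\Lambda_1/J\le2\Lambda_2$, and \eqref{eq:upper} follows. In the remaining case of \eqref{eq:regime} we have $\sigma\le G_0<\sqrt n\,\epsilon$, so $BN=\cO(N)$ and \eqref{eq:upper} follows again. \qed

\section{Proofs of the Lower Bounds}

The notation of this appendix is independent of the previous one. Fix $\tau\in[1,n]$ and $s>0$ with $\psi(s)\le h:=\tau H/13$. Put
\[
\lambda=\ell(s),\qquad a=\sqrt{h/\lambda},\qquad m=\max\{1,\lfloor n/(2\tau)\rfloor\},\qquad t=n/m .
\]
Then $2m\le n$ and $\tau\le t\le\min\{4\tau,n\}$. By \eqref{eq:psi}, $as\le\sqrt2\,h$.

To prove a bound involving $\Lambda_q$, we choose $\tau$ and $s$ so that
\begin{equation}\label{eq:choice}
\lambda/\tau^q\ge\tfrac12\Lambda_q(H/13),\qquad\text{which implies}\qquad\lambda/t\ge\tfrac18\Phi(H/13).
\end{equation}
If $\Lambda_q(H/13)=\infty$, we instead take $\tau=n$ and let $\lambda\to\infty$.

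\subsection{The Embedding}

Let $S:\R\to[0,1]$ be the piecewise quadratic step with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, $0\le S'\le2$ and $|S''|\le4$. Put $\chi(y)=S(y/a+2)$, which rises from $0$ to $1$ on $[-2a,-a]$.

Let $y_0=-2a-2\int_0^sdu/\ell(u)$. Define a convex $C^1$ function $\phi$ by $\phi=0$ on $(-\infty,y_0]$ and
\[
\phi''=\tfrac12\ell(\phi')\ \text{ on }(y_0,-2a),\qquad\phi''=\tfrac12\lambda\ \text{ on }(-2a,2a),\qquad\phi''=0\ \text{ on }(2a,\infty).
\]
Then $\phi'(-2a)=s$ and $\phi(-2a)=2\psi(s)$. Consequently $\phi(0)=2\psi(s)+2as+\lambda a^2\le6h$.

\begin{lemma}[Embedding]\label{lem:embed}
Let $w_+,w_-,w_0$ be nonnegative functions of $x$. Suppose that $w_\pm\le h/64$, that $\nabla w_\pm$ are $(\lambda/64)$-Lipschitz, that $\nabla w_0$ is $(\ell(0)/64)$-Lipschitz, and that $w_0(0)=0$. Give each of the two losses
\[
f_\pm(x,y)=\phi(\pm y)+\chi(\pm y)w_\pm(x)+w_0(x)
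\]
to $m$ clients, called \emph{active}, and give $w_0$ to the others. Then:
\begin{enumerate}
\item[(a)] Every $f_i$ is nonnegative and satisfies $\|\nabla^2f_i\|\le\frac34\ell(|\partial_yf_i|)$ almost everywhere.
\item[(b)] $f(0)\le H$ and $f(0)-f^{\inf}\le(w_+(0)+w_-(0))/t$.
\item[(c)] If $|y|\le a$, then $\nabla_xf=\nabla(w_++w_-)/t+\nabla w_0$. If $|y|\ge a$, then $|\partial_yf|\ge\sqrt{\lambda h}/(2t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The claim is clear for inactive clients, and by symmetry it suffices to treat $f_+$. We have $\partial_yf_+\ge\phi'(y)\ge0$. For $y<-2a$, the Hessian has norm at most $\frac12\ell(\phi')+\ell(0)/64$. For $y>-2a$, we have $\partial_yf_+\ge s$. Since $w_+$ is nonnegative and smooth, $\norm{\nabla w_+}^2\le2(\lambda/64)(h/64)$. Thus
\begin{align*}
\|\nabla^2f_+\|&\le\phi''+|\chi''|w_++\chi'\norm{\nabla w_+}+\|\nabla^2w_+\|+\|\nabla^2w_0\|\\
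&\le\frac{32+4+2\sqrt2+1+1}{64}\,\lambda\le\frac34\ell(s).
\end{align*}

(b) The average is
\[
f=\frac{\phi(y)+\phi(-y)+\chi(y)w_++\chi(-y)w_-}{t}+w_0 .
\]
Hence $f(0)\le13h/t\le H$. Convexity of $\phi$ gives $f\ge2\phi(0)/t$, which proves the second claim.

(c) For $|y|\le a$ both cutoffs equal one. For $y\ge a$,
\[
t\,\partial_yf\ge\phi'(a)-\phi'(-a)-\frac2a\cdot\frac h{64}=\frac{31}{32}\sqrt{\lambda h}.
\]
The case $y\le-a$ is symmetric.
\end{proof}

\subsection{A Chain with Bounded Range}

Lemma~\ref{lem:embed} permits high curvature only in bounded functions. We therefore split the usual confining term into a bounded part and a nearly flat part.

Let $\Psi$ be smooth and nondecreasing, with $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$. Put $\Sigma(z)=4+2\arctan z$ and
\[
\Theta(z,z')=\Psi(-z)\Sigma(-z')-\Psi(z)\Sigma(z').
\]
Then $|\Theta|\le8$, its first two derivatives are bounded, and both partial derivatives are nonpositive. Moreover, $\partial_{z'}\Theta\le-1$ if $|z|\ge1\ge|z'|$. Both $\Theta$ and $\nabla\Theta$ vanish if $|z|\le1/2$.

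Write $x=(x_1,\dots,x_T)$ with blocks $x_j\in\R^D$. Let $u_1,\dots,u_T$ be independent uniform unit vectors in $\R^D$. Fix a smooth nondecreasing $\varphi\le2$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. For a radius $r\ge2$, define
\[
z_0=1,\qquad z_j(x)=r\varphi\Big(\frac{\norm{x_j}}{r}\Big)\frac{\langle u_j,x_j\rangle}{\norm{x_j}},\qquad\Theta_j(x)=\Theta(z_{j-1}(x),z_j(x)).
\]
Note that $z_j=\langle u_j,x_j\rangle$ when $\norm{x_j}\le r$. The first two derivatives of $z_j$ are bounded by absolute constants. By concentration on the sphere, if $x$ is independent of $u_j$, then
\begin{equation}\label{eq:conc}
\Prob\big(|z_j(x)|>1/2\big)\le2e^{-D/(32r^2)} .
\end{equation}

Let $\delta(x)$ be the distance from $x$ to the convex set $\{x:\max_j\norm{x_j}\le2r\}$. For $b>0$, let $V_b$ be its Moreau envelope: $V_b=\delta^2/(2b)$ where $\delta\le b$, and $V_b=\delta-b/2$ elsewhere. The gradient of $V_b$ is $(1/b)$-Lipschitz and has norm $\min\{1,\delta/b\}$. Its $j$-th block is a multiple of $x_j$ and vanishes unless $\norm{x_j}>2r$.

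\begin{lemma}\label{lem:chain}
If $|z_T(x)|<1$, then $\big\|\nabla\big(\sum_j\Theta_j+V_r\big)(x)\big\|\ge1/4$.
\end{lemma}
\begin{proof}
Let $j$ be the first index with $|z_j|<1$. The partial derivative of the chain with respect to $z_j$ is at most $-1$. We distinguish three cases.

If $\norm{x_j}\le r$, then $\nabla_{x_j}z_j=u_j$ and $V_r$ does not contribute to block $j$. So this block has norm at least $1$.

If $r<\norm{x_j}\le3r$, the cosine of the angle between $u_j$ and $x_j$ is less than $1/r\le1/2$ in absolute value. The component of $\nabla_{x_j}z_j$ orthogonal to $x_j$ therefore has norm at least $\frac13\cdot\frac{\sqrt3}{2}>\frac14$. The function $V_r$ does not contribute to this component.

If $\norm{x_j}>3r$, then $\nabla V_r$ is a unit vector. It is radial in each block and is supported on blocks of norm greater than $2r$. On those blocks the chain is radially constant, so its gradient is orthogonal to $\nabla V_r$.
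\end{proof}

Let $r'=\max\{r,\lambda/\ell(0)\}$, and define
\[
W_\pm=8T+\sum_{j\text{ odd/even}}\Theta_j+\tfrac12(V_r-V_{r'}),
\]
where $W_+$ takes the odd indices and $W_-$ the even ones. We use two choices of the radius:
\begin{enumerate}
\item[(I)] $r=\max\{2,\lambda/\ell(0)\}$, so that $V_r=V_{r'}$;
\item[(II)] $r=2$, under the condition $T\ge\lambda/\ell(0)$, so that $0\le V_r-V_{r'}\le r'/2\le T$.
\end{enumerate}
In both cases $0\le W_\pm\le17T$. Terms $\Theta_j$ of equal parity involve disjoint blocks. Hence an absolute constant $C_0\ge1$ bounds both $\norm{\nabla\Theta_j}$ and the Lipschitz constants of $\nabla W_\pm$.

Define $A,\beta>0$ by $A/\beta=8t\epsilon$ and $C_0A/\beta^2=\lambda/64$, so that $\lambda A=C_0(64t\epsilon)^2$. Set
\[
T=\Big\lfloor\frac{t\Delta}{2^{16}A}\Big\rfloor,\qquad w_\pm(x)=A\,W_\pm(x/\beta),\qquad w_0(x)=\frac At\,V_{r'}(x/\beta).
\]
By \eqref{eq:choice} and the hypothesis on $\epsilon$, for a small enough constant $c$ we have
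\begin{equation}\label{eq:T}
T\ge4\qquad\text{and}\qquad T\asymp\frac{\lambda\Delta}{t\epsilon^2}.
\end{equation}
Since $t\Delta\le52h$, we have $w_\pm\le17AT\le h/64$. Also $(w_++w_-)/t\le\Delta/1000$, and $\nabla w_0$ has Lipschitz constant at most $\lambda/(64r')\le\ell(0)/64$. So Lemma~\ref{lem:embed} applies, and Assumptions~\ref{as:gap} and~\ref{as:smooth} hold with the origin as the starting point.

From now on $z_j$ means $z_j(x/\beta)$. Lemmas~\ref{lem:embed}(c) and~\ref{lem:chain}, together with $\sqrt{\lambda h}\ge\sqrt{\lambda A}\ge64t\epsilon$, give
\begin{equation}\label{eq:nonstat}
|z_T|<1\quad\Longrightarrow\quad\norm{\nabla f(x,y)}\ge2\epsilon .
\end{equation}

We call $\Gamma_j=A\chi(\pm y)\Theta_j(x/\beta)$ \emph{link $j$}. It is owned by the clients with loss $f_+$ if $j$ is odd, and by those with loss $f_-$ if $j$ is even. The losses depend on $u_1,\dots,u_T$ only through the links, and link $j$ involves only $u_{j-1}$ and $u_j$. Since $A/a\le\sqrt{\lambda A}$, there is an absolute constant $C_1$ such that
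\begin{equation}\label{eq:link}
\norm{\nabla\Gamma_j}\le\frac{C_0A}\beta+\frac{16A}a\le C_1t\epsilon,\qquad\text{and}\qquad\nabla\Gamma_j=0\ \text{ if }|z_{j-1}|\le\tfrac12 .
\end{equation}
Finally, let $p(x)=\max\{j\ge0:|z_j|>1/2\}$. In each proof below we bound the success probability on average over $u_1,\dots,u_T$. This yields a fixed instance with the same bound.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use choice (I) and prove the two terms separately. In each case we compare the true run with an \emph{ideal run} that uses the same random bits and a counter $P$, initially zero. We follow both runs while $P<T$. All statements about dependence on the $u_j$ are conditional on the other random bits, and these bits determine the counter.

\paragraph{The communication term.}
Use exact gradients. In each round, all compressors equal the identity with probability $\alpha$, and all equal zero otherwise. Assumption~\ref{as:comp} holds. Let $P$ count the past rounds in which messages were delivered. In the ideal run, all links with index above $P+1$ are deleted from the answers.

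By induction, in the ideal run the owners of link $P+1$ have information that depends only on $u_1,\dots,u_{P+1}$. The server and all other clients have information that depends only on $u_1,\dots,u_P$. Indeed, local answers preserve this property, and a delivery increases $P$ by one.

Suppose that a client owns a deleted link $j$. Then $j\ge P+2$, and $j\ge P+3$ if it also owns link $P+1$. In both cases its query is independent of $u_{j-1}$. By \eqref{eq:conc} and \eqref{eq:link}, the deletion changes the answer only with exponentially small probability. If $P<T$ at the end, the ideal output is also independent of $u_T$. By \eqref{eq:nonstat}, the success probability after $K$ rounds is at most
\begin{equation}\label{eq:success}
\Prob(P\ge T)+2(nK+1)Te^{-D/(32r^2)} .
\end{equation}
We have $\E P=\alpha K$. If $K\le T/(4\alpha)$ and $D$ is large, then \eqref{eq:success} is at most $1/2$. With \eqref{eq:T} and the choice \eqref{eq:choice} for $q=1$, this gives the first term.

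\paragraph{The noise term.}
Let $\sigma>0$, use identity compressors, and put $\theta=\min\{1,(C_1t\epsilon/\sigma)^2\}$. For each query, an active client draws $\xi\sim\mathrm{Bernoulli}(\theta)$. It returns its gradient with the contribution of link $p(x)+1$, if it owns that link, multiplied by $\xi/\theta$. Inactive clients return exact gradients. By \eqref{eq:link}, this oracle is unbiased and has variance at most $(1/\theta-1)(C_1t\epsilon)^2\le\sigma^2$.

Let $P$ count the past rounds in which some active client drew $\xi=1$. The ideal oracle replaces $p(x)$ by $\tilde p=\max\{j\le P:|z_j|>1/2\}$ and deletes all links above $\tilde p+1$. Its answer depends only on $u_1,\dots,u_P$ if $\xi=0$, and only on $u_1,\dots,u_{P+1}$ if $\xi=1$. By induction, every ideal query and the ideal output depend only on $u_1,\dots,u_P$ for the current $P$.

The ideal and true answers agree whenever $|z_j|\le1/2$ for all $j>P$. So \eqref{eq:success} again bounds the success probability. Now
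\[
\E P\le2m\theta K\le\frac{2C_1^2\,nt\epsilon^2}{\sigma^2}K .
\]
Success with probability $2/3$ therefore requires
\[
K=\Omega\Big(\frac{T\sigma^2}{nt\epsilon^2}\Big)=\Omega\Big(\frac{\lambda}{t^2}\cdot\frac{\Delta\sigma^2}{n\epsilon^4}\Big).
\]
The choice \eqref{eq:choice} for $q=2$ gives the second term. The larger of the two terms is at least half their sum. \qed

\subsection{Proof of Theorem~\ref{thm:avg}}

Use \eqref{eq:choice} with $q=1$. Since $t\le n$, the hypothesis $n\epsilon^2\le c\,\ell(0)\Delta$ and \eqref{eq:T} give $T\ge\lambda/\ell(0)$. So choice (II) is available. Let
\[
b=\Big\lfloor\frac{\sigma^2}{2^{12}C_1^2\,n\epsilon^2}\Big\rfloor .
\]
If $b=0$, the claim follows from the first term of Theorem~\ref{thm:lower} with $\alpha=1$. Assume that $b\ge1$.

Every client, active or not, adds independent Gaussian noise of variance $\sigma^2/(2D+2)$ to its gradient in the coordinate $y$ and in each coordinate of the blocks $p(x)$ and $p(x)+1$, whenever these blocks exist. Assumption~\ref{as:var} holds. In the average, each noisy coordinate has variance $\sigma^2/(n(2D+2))$. By \eqref{eq:link}, each link contributes a vector of norm at most $C_1\epsilon$ to the mean.

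Treat the output as one more query, which is then repeated forever. The ideal run has stages $j=1,\dots,T$. Suppose that a query arrives in stage $j$. If $|z_j|>1/2$, or if $b$ queries have already been answered in this stage, the stage ends and the query is passed to the next one. Otherwise the query is answered as if $u_{j+1}=\dots=u_T=0$.

The run up to the end of stage $j$ is independent of $u_{j+1},\dots,u_T$. By \eqref{eq:conc}, except with probability $2bT^2e^{-D/128}$, every query answered in a stage $j$ has $|z_l|\le1/2$ for all $l\ge j$. On this event the ideal answers agree with the true ones, and by \eqref{eq:nonstat} no answered query is $\epsilon$-stationary.

Call a stage \emph{short} if it answers fewer than $b$ queries. Condition on $u_1,\dots,u_{j-1}$ and on the history before stage $j$. Let $\Prob_1$ be the joint law of $u_j$ and the transcript of this stage. Let $\Prob_0$ be the corresponding law when link $j$ is deleted from the answers. Under $\Prob_0$ the vector $u_j$ affects only the stopping rule, so \eqref{eq:conc} gives
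\[
\Prob_0(\text{short})\le2be^{-D/128}.
\]
Every answered query has $p(x)\le j-1$. The gradient of link $j$ vanishes unless $p(x)=j-1$, and in that case it is supported on the noisy coordinates. The chain rule for relative entropy gives
\[
\mathrm{KL}(\Prob_1\|\Prob_0)\le b\,\frac{(C_1\epsilon)^2\,n(2D+2)}{2\sigma^2}\le\frac{D}{2048}.
\]
By the data processing inequality, for large $D$,
\[
\Prob_1(\text{short})\le\frac{\mathrm{KL}(\Prob_1\|\Prob_0)+\ln2}{\ln(1/\Prob_0(\text{short}))}\le\frac{D/2048+\ln2}{D/128-\ln(2b)}\le\frac18 .
\]

By Markov's inequality, with probability at least $3/4$ at most half of the stages are short. In that case at least $bT/2$ queries are answered. So if $K+1\le bT/2$ and $D$ is large, the method succeeds with probability at most $1/2$. Since $T\ge4$, success with probability $2/3$ requires $K\ge bT/4$. The theorem follows from \eqref{eq:choice} and \eqref{eq:T}. \qed

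\subsection{Proof of Proposition~\ref{prop:start}}

Build the instance above with $(\Delta/2,H/2)$ in place of $(\Delta,H)$. We add a coordinate $\zeta$, which starts at zero. As $\zeta$ grows, loss is first moved to the active clients, and then the chain is switched on. Let $Q=\Delta/(18\epsilon)$, and define
\begin{gather*}
\mu(\zeta)=(y_0-1)\big(1-S(\zeta/Q)\big),\qquad\omega(\zeta)=S(\zeta/Q-1),\\
U(\zeta)=\frac2t\big(\phi(0)-\phi(\mu(\zeta))\big)+3\epsilon\int_\zeta^\infty\big(1-S(v/Q-2)\big)\,dv .
\end{gather*}
Inactive clients receive $w_0(x)+U(\zeta)$. Active clients receive
\[
\phi(\mu(\zeta)\pm y)+\omega(\zeta)\chi(\pm y)w_\pm(x)+w_0(x)+U(\zeta).
\]

\emph{Initial gaps.} All losses are nonnegative. Near the origin they all equal $w_0+U$, and $U(0)\le2\phi(0)/t+9\epsilon Q\le H$. Convexity of $\phi$ gives $f\ge2\phi(0)/t$, so $f(0)-f^{\inf}\le9\epsilon Q\le\Delta$.

\emph{Smoothness.} For fixed $\zeta$, either $\omega=0$ or $\mu=0$. So, up to a translation in $y$ and an additive constant, each loss has the form in Lemma~\ref{lem:embed}. The $(x,y)$-block of its Hessian therefore has norm at most $\frac34\ell(|\partial_yf_i|)$. The quantities $y_0$, $\phi'$, $\phi''$, $\chi'$, $w_\pm$ and $\nabla w_\pm$ are bounded independently of $\epsilon$. Hence the part of the Hessian that involves $\zeta$ tends to zero uniformly as $\epsilon\to0$. For small $\epsilon$ it has norm at most $\ell(0)/4$, and Assumption~\ref{as:smooth} holds.

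\emph{Stationary points.} Take $\epsilon$ so small that $0\le\mu'\le1$. For $\zeta\le Q$, monotonicity of $\phi'$ gives
\[
\partial_\zeta f=\frac{\mu'}{t}\big(\phi'(\mu+y)+\phi'(\mu-y)-2\phi'(\mu)\big)-3\epsilon\le|\partial_yf|-3\epsilon,
\]
so $\norm{\nabla f}>\epsilon$. For $Q\le\zeta\le2Q$, we have $\partial_\zeta f\le\frac2Q\cdot\frac{\Delta}{1000}-3\epsilon<-2\epsilon$. For $\zeta\ge2Q$, the gradient in $(x,y)$ is that of the original instance. Thus every $\epsilon$-stationary point still has $|z_T|\ge1$.

The links are now $\omega\Gamma_j$, and for small $\epsilon$ they satisfy \eqref{eq:link} with $2C_1$ in place of $C_1$. The two preceding proofs apply unchanged, with $\zeta$ counted among the noisy coordinates in the second one. \qed

\section{Omitted Proofs for Section~\ref{sec:scaling}}

\paragraph{Proof of Corollary~\ref{cor:power}.}
For $\rho<2$, \eqref{eq:psi} and the definition of $\psi$ give
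\[
\frac{s^2}{2\ell(s)}\le\psi(s)\le\min\Big\{\frac{s^2}{2L_0},\frac{s^{2-\rho}}{(2-\rho)L_1}\Big\}\le\frac{2}{2-\rho}\cdot\frac{s^2}{\ell(s)}.
\]
With constants depending on $\rho$, it follows that
\[
G(h)\asymp\sqrt{L_0h}+(L_1h)^{1/(2-\rho)},\qquad\Phi(h)\asymp\frac{G(h)^2}{h}\asymp L_0+L_1^{1+\kappa}h^\kappa .
\]
Therefore $\Lambda_q(H/13)\asymp\Lambda_q(2H)\asymp L_0+Mn^{\max\{\kappa-q,0\}}$.

For $\rho=2$, we have $\psi(s)=\frac1{2L_1}\ln(\ell(s)/L_0)$, so $\Phi(h)=L_0e^{2L_1h}$. For $\rho>2$, the integral $\psi(\infty)$ converges, and $\Phi(h)=\infty$ exactly when $h\ge\psi(\infty)$. In each case the claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, using $J=1$ when $\rho\ge2$. \qed

\paragraph{Proof of Corollary~\ref{cor:char}.}
For any fixed $h_0>0$, we have $\sup_n\Lambda_q(h_0)<\infty$ if and only if $\Phi(h)=\cO(h^q)$. This condition does not depend on $h_0$, so Theorems~\ref{thm:upper}--\ref{thm:avg} give the three equivalences.

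Let $\rho_q=2q/(q+1)$, so that $\rho_1=1$, $\rho_2=4/3$ and $q(2-\rho_q)=\rho_q$. If $\ell(s)=\cO(s^{\rho_q})$, then $\psi(s)=\Omega(s^{2-\rho_q})$. Hence $\ell=\cO(\psi^q)$, that is, $\Phi(h)=\cO(h^q)$. If $\ell(s)/s^{\rho_q}\to\infty$, then $\psi(s)=o(s^{2-\rho_q})$. Hence $\ell/\psi^q\to\infty$, and $\Phi(h)/h^q$ is unbounded. \qed

\end{document}
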